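# Counting subgroups without locating them in change-plane models

Claude

*Autonomous unpublished manuscript*

## Abstract

A test for a change plane shows that a population is heterogeneous. It does not show how large the subgroup is, whether its boundary is sharp, or whether there is a third subgroup. We find the sample size needed for each of these questions when there are $q$ Gaussian grouping variables and $q$ is large. For a fixed effect size, detection is known to take about $q^{1/2}$ observations, and locating the plane about $q$. We prove that the size of the subgroup takes $q^{2/3}$, a sharp boundary takes $q^{3/4}$, and ruling out $T$ parallel planes takes $q^{1-1/(2T+2)}$. Testing one plane against two takes $q^{3/4}$, $q^{5/6}$ or $q$, and we determine the case for every configuration. These rates follow from one theorem: two regression functions of unknown orientation become distinguishable at $q^{1-1/m}$, where $m$ is the size of the smallest tree on which contractions of their Hermite tensors differ. The lower bounds hold for all tests and match the upper bounds without logarithmic factors.

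*Keywords:* Fisher information; Hermite tensors; Minimax testing; Multiple change planes; Subgroup detection

## 1 Introduction

Subgroup analysis usually has two stages: one tests whether a subgroup exists, and then estimates the plane that defines it. Lee et al. (2011) and Fan et al. (2017) gave supremum tests for the first stage. Liu et al. (2024) proposed the weighted average of the squared score test statistic (WAST), and reported good power even with more grouping variables than observations. In that range the plane cannot be estimated without further structure. We ask what else can be learned about the subgroups.

Their number is a case in point. Liu et al. (2024) extend the WAST to several planes in order to test for three or more subgroups. The null hypothesis of that extension is still that there is no plane. Indeed, when $T$ planes share their variables and weight, the extended statistic is $T$ times the original one. Evidence for a third subgroup requires a null hypothesis that allows one plane of unknown orientation.

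We observe independent copies $(Y_i,Z_i)$, $i=1,\dots,n$, of a bounded response and a grouping variable $Z\sim N(0,I_q)$. The change-plane model is
$$
\mu(Z):=\mathbb E(Y\mid Z)=\alpha+\sum_{t=1}^T\beta_t\mathbf 1(\theta_t^{\rm T}Z\ge c_t),\qquad \|\theta_t\|=1. \tag{1}
$$
In a randomized trial, $Y$ may be the outcome times the centered treatment indicator, so that $\mu$ is proportional to the treatment effect. For a binary response and parallel planes, (1) contains the logistic and probit models. We study four problems.

**Example 1. Size of the subgroup.** There is one plane, oriented so that $\beta_1>0$. The null hypothesis prescribes $c_1$, and hence the proportion of the population in the subgroup. Under the alternative, $c_1$ has another value.

**Example 2. Jump or gradient.** The null hypothesis is a smooth transition $\mu(z)=\alpha+\beta\Phi(\gamma^{\rm T}z-c)$ with $\|\gamma\|\le M$, for a given $M>0$. The alternative is one change plane.

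**Example 3. Parallel planes.** The null hypothesis allows at most $T$ parallel planes, as in the multithreshold model of Li et al. (2021). The alternative is a bounded nondecreasing function of one index with more than $T$ points of increase. It may have $T+1$ steps, or it may be smooth.

**Example 4. General planes.** The null hypothesis allows at most $T$ planes in arbitrary directions, and the alternative has more.

Each example has the form
$$
H_0:\mu\in\mathcal G\qquad\text{versus}\qquad H_1:\mu(z)=\kappa f(U^{\rm T}z)\ \text{ for some }U. \tag{2}
$$
Here $f:\mathbb R^r\to\mathbb R$ is a fixed *shape*, $\kappa>0$ is the effect size, and $U$ is an unknown $q\times r$ matrix with orthonormal columns. Put $\lambda=n\kappa^2$.

The minimax risk is the smallest possible sum of the worst-case type-I and type-II errors. We say that (2) has *threshold* $q^{s}$ if this risk tends to one when $\lambda\ll q^s$ and to zero when $\lambda\gg q^s$. The limits are required along all sequences with $q\to\infty$ and $\kappa\le\kappa_0$, for some $\kappa_0>0$. In particular, $\kappa$ may be constant and $n$ much smaller than $q$.

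The two ends of the scale are well understood. About $\sqrt q$ Gaussian observations suffice to test a noiseless halfspace (Balcan et al., 2012; Harms, 2019) or to estimate the strength of a linear signal (Kong and Valiant, 2018). Estimating the direction takes order $q$. Less is known in between. Kong and Valiant (2017) obtain intermediate exponents for moments of a covariance spectrum. Chen et al. (2026b) prove a lower bound of order $q^{2/3}$, up to logarithms, for halfspace testing when the Gaussian law of $Z$ cannot be trusted, and Chen et al. (2026a) prove a linear bound when that law is arbitrary. In those problems the difficulty comes from the unknown law of $Z$. We know of no rates for Examples 1–4.

Our results are summarized below.

| Question | Threshold for $n\kappa^2$ |
|---|---|
| Is there a plane? (known) | $q^{1/2}$ |
| How large is the subgroup? | $q^{2/3}$ |
| Is the boundary a jump or a gradient? | $q^{3/4}$ |
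| Is there one plane or two? | $q^{3/4}$, except on two explicit families, where it is $q^{5/6}$ and $q$ |
| Are there more than $T$ parallel planes? | $q^{1-1/(2T+2)}$ |
| Are there two planes, or three equal orthogonal ones? | $q$ |

The method attaches a number to each tree by contracting the Hermite tensors of $\mu$. Such contractions are the elementary differentials of Butcher (1963). Kunisky et al. (2024) and Montanari and Wein (2025) use graph and tree contractions to analyze low-degree polynomials. Our main contribution is a converse that holds for every test: if two shapes agree on all trees with fewer than $m$ vertices, nothing separates them before $q^{1-1/m}$. Both hypotheses are then typically far from pure noise, so the usual second-moment comparison with noise does not apply.

Section 2 defines the statistics and states the general theorems. Section 3 solves the four examples, and Section 4 concludes. The assumptions are listed in the Appendix, and the proofs are in Appendix A.

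## 2 Test Statistics

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\mathrm{He}_k$ for the monic Hermite polynomials. The Hermite tensors are defined by
$$
e^{x^{\rm T}z-\|x\|^2/2}=\sum_{k\ge0}\mathbf H_k(z)[x,\dots,x]/k!.
$$
The norm $\|\cdot\|$ of a vector or tensor is the Euclidean one, and $\|\cdot\|_p$ is an $L^p$ norm. Every tensor $B$ of order $k$ satisfies $\mathbb E\langle \mathbf H_k(Z),B\rangle^2\le k!\|B\|^2$. We write $a\ll b$ for $a/b\to0$.

### 2.1 Preliminaries

Let $A_k(\mu)=\mathbb E[\mu(Z)\mathbf H_k(Z)]$. This is the $k$th derivative of $x\mapsto\mathbb E\mu(x+Z)$ at zero. For model (1) and $k\ge1$,
$$
A_k=\sum_{t=1}^T b_t\,\mathrm{He}_{k-1}(c_t)\,\theta_t^{\otimes k},\qquad b_t=\beta_t\phi(c_t). \tag{3}
$$

Let $\tau$ be a tree with $|\tau|$ vertices. Place the tensor $A_{\deg i}(\mu)$ at each vertex $i$, and sum over one index for each edge. We call the result the *tree value* $I_\tau(\mu)$. With $v=A_1$, the trees with at most four vertices have the values
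$$
\mathbb E\mu,\qquad \|v\|^2,\qquad A_2[v,v],\qquad \|A_2v\|^2,\qquad A_3[v,v,v].
$$

Tree values do not depend on orientation: under $H_1$ we have $I_\tau(\mu)=\kappa^{|\tau|}I_\tau(f)$. If $\mu$ depends on a single index $\theta^{\rm T}z$, then
$$
A_k=a_k\theta^{\otimes k},\qquad I_\tau=\prod_{i\in\tau}a_{\deg i}, \tag{4}
$$
for scalars $a_k$. We orient $\theta$ so that $a_1\ge0$.

### 2.2 Tree statistics

Fix $m$, and take $m$ disjoint blocks of $N=\lfloor n/m\rfloor$ observations. For a tree with at most $m$ vertices, assign a different block to each vertex. At vertex $i$, replace $A_{\deg i}$ by the block average of $Y\mathbf H_{\deg i}(Z)$. Denote the resulting contraction by $\hat I_\tau$.

Contracting from the leaves inward computes $\hat I_\tau$ in $O(nq)$ operations, without forming any tensor. For a single edge, $\hat I_\tau$ averages $Y_iY_jZ_i^{\rm T}Z_j$, which corresponds to the linear term of the arcsine kernel in the WAST.

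### 2.3 Asymptotic analysis

**Theorem 1.** *Under Assumption (A1), $\hat I_\tau$ is unbiased for $I_\tau(\mu)$. Its variance is at most*
$$
\sigma_\tau^2(\mu)=\sum_{S\ne\emptyset}q^{|S|-1}\prod_{i\in S}\frac{(\deg i)!}{N}\prod_{i\notin S}\|A_{\deg i}(\mu)\|^2,
$$
*where $S$ ranges over sets of vertices. If $\lambda\gg q^{1-1/m}$ and $|\tau|\le m$, then $\hat I_\tau/\kappa^{|\tau|}\to I_\tau(f)$ in probability, uniformly under $H_1$.*

For the converse, let $\bar P_f$ be the following law of the sample. Draw $U$ uniformly, and then draw $n$ observations with $Y\in\{-1,1\}$ and $\mathbb E(Y\mid Z)=\kappa f(U^{\rm T}Z)$.

**Theorem 2.** *Let $f$ and $g$ satisfy Assumption (A2), and let $2\le m\le\infty$. Suppose that $I_\tau(f)=I_\tau(g)$ whenever $|\tau|<m$. There are constants $C,q_0,\kappa_0$, depending only on $f,g,m$, such that*
$$
d_{\rm TV}(\bar P_f,\bar P_g)^2\le\frac{C\,n\kappa^2}{q^{1-1/m}}
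$$
*for all $n$, all $q\ge q_0$ and all $\kappa\le\kappa_0$.*

Together, these theorems settle the testing problem for any two shapes.

**Corollary 1.** *Let $f$ and $g$ satisfy (A2) and have equal means. Suppose that $\|f(U^{\rm T}Z)-g(U'^{\rm T}Z)\|_2$ is bounded away from zero over all $q,U,U'$. Let $m$ be the size of the smallest tree on which their values differ, with $m=\infty$ if there is none. Then testing $\kappa g$ against $\kappa f$, both with unknown orientation, has threshold $q^{1-1/m}$.*

**Remark 1.** The plane itself remains unknown at all the intermediate thresholds. For one plane under $\bar P_f$, every unit-vector estimator satisfies
$$
\mathbb E(\hat\theta^{\rm T}\theta)^2\le\mathbb E\big\|\mathbb E(\theta\theta^{\rm T}\mid\text{data})\big\|\le C(q^{-1/2}+\lambda/q).
$$
The last step is Lemma A.3 with $\mathcal B=\{0\}$. Thus $\hat\theta$ is asymptotically orthogonal to $\theta$ when $\lambda\ll q$.

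### 2.4 Computation of critical value

Let $K_m$ be the number of trees with between $2$ and $m$ vertices, and fix a level $\epsilon$. The *tree test of order $m$* rejects $H_0$ when no $\mu\in\mathcal G$ satisfies
$$
|\hat I_\tau-I_\tau(\mu)|\le (K_m/\epsilon)^{1/2}\sigma_\tau(\mu)\qquad\text{for all }2\le|\tau|\le m. \tag{5}
$$
It uses neither $f$ nor $\kappa$. For a single-index null hypothesis, (5) involves only the scalars $a_1,\dots,a_{m-1}$, so there is no search over directions.

**Theorem 3.** *Under (A1), the tree test has level $\epsilon$. Suppose in addition that:*

1. *$\mathcal G$ consists of the functions $g(\theta^{\rm T}z)$, where $g$ ranges over a fixed class closed under positive scaling;*
2. *$A_1(f)\ne0$;*
3. *no point in the closure of the set of coefficient vectors $(a_1,\dots,a_{m-1})$ of $\mathcal G$ satisfies $\prod_i a_{\deg i}=I_\tau(f)$ for all $2\le|\tau|\le m$.*

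*Then its power tends to one, uniformly under $H_1$, when $\lambda\gg q^{1-1/m}$.*

## 3 Choice of the Tree

It remains to find, in each example, the first tree on which the null hypothesis cannot imitate the alternative.

**Theorem 4.** *Under (A1), the thresholds in Examples 1, 2 and 3 are $q^{2/3}$, $q^{3/4}$ and $q^{1-1/(2T+2)}$. They are attained by the tree tests of orders $3$, $4$ and $2T+2$.*

In Example 1, the paths with two and three vertices have values $b_1^2$ and $b_1^3c_1$. Write $\hat I_2$ and $\hat I_3$ for their statistics, and set
$$
\hat c=\hat I_3/\hat I_2^{3/2},\qquad \hat\beta=\hat I_2^{1/2}/\phi(\hat c).
$$
By Theorem 1, $\hat c\to c_1$ and $\hat\beta/\beta_1\to1$ in probability when $\lambda\gg q^{2/3}$. The size of the subgroup and its effect can therefore be estimated long before its members can be identified.

In Example 2, the relevant quantity is $(a_2/a_1)^2-a_3/a_1$. It equals one for a jump and $\|\gamma\|^2/(1+\|\gamma\|^2)$ for a smooth transition.

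In Example 3, the $a_k$ determine the moments of a measure with one atom for each plane. The upper bound uses a Hankel determinant and the lower bound uses Gaussian quadrature. Both devices are borrowed from finite mixtures (Lindsay, 1989; Wu and Yang, 2020).

Example 4 has a less regular answer.

**Theorem 5.** *Assume (A1).*

*(a) Let the null hypothesis allow at most one plane. Let $f$ have two distinct planes with nonzero jumps, and put $v=b_1\theta_1+b_2\theta_2$. If $v=0$, the threshold is $q$. If $v\neq0$ and*
$$
\theta_1^{\rm T}\theta_2=-\frac{2b_1b_2}{b_1^2+b_2^2},\qquad b_1c_1+b_2c_2=0, \tag{6}
$$
*the threshold is $q^{5/6}$. In every other case it is $q^{3/4}$.*

*(b) Let the null hypothesis allow at most $T\ge2$ planes. Let $f(x)=\sum_{t=1}^{r}\mathbf 1(x_t\ge c)$ with $r>T$. Then the threshold is $q$.*

For instance, (6) holds for two planes through the origin with jumps $2$ and $1$ and with $\theta_1^{\rm T}\theta_2=-4/5$. This population has four subgroups. Its heterogeneity is detectable at $q^{1/2}$, but until $q^{5/6}$ no test can tell it from a population with two subgroups. By part (b), the number of general planes cannot always be determined beyond two at any sublinear sample size.

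## 4 Conclusion

Between the detection of a change plane and its estimation lies an infinite sequence of thresholds $q^{1-1/m}$. Each reveals the values of the trees with $m$ vertices. This gives the exact order of the sample size for measuring a subgroup, confirming that its boundary is sharp, and finding a further subgroup.

The results assume a known Gaussian law for $Z$ and restrict only the conditional mean of $Y$. The lower bounds use binary responses. With a fully specified continuous error law, the marginal distribution of $Y$ can carry further information. The critical values in (5) are conservative, and we have not studied their finite-sample performance.

## Appendix

We use two assumptions.

**(A1)** The pairs $(Y_i,Z_i)$ are independent and identically distributed, with $Z\sim N(0,I_q)$ and $|Y|\le1$.

**(A2)** The shape $f:\mathbb R^r\to\mathbb R$ is bounded and $\sup_{t>0}\mathbb E\|\nabla P_tf(G)\|<\infty$. Here $G\sim N(0,I_r)$ and $P_tf(x)=\mathbb Ef(e^{-t}x+\sqrt{1-e^{-2t}}\,G)$.

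Assumption (A2) says that $f$ has finite Gaussian variation. It holds for a bounded monotone function of one index, since the expectation then equals $e^{-t}|a_1|$. It is preserved by linear combinations, so it holds in all four examples. Adding unused coordinates lets us give any two shapes the same dimension $r$.

## Appendix A Proof of Theorems

For $\nu\in\mathbb N^r$, let $\hat f(\nu)=\mathbb E[f(G)\prod_j\mathrm{He}_{\nu_j}(G_j)]$. These numbers are the entries of the tensors $A_k(f)$, and $|\hat f(\nu)|\le\sqrt{\nu!}\,\|f\|_2$. Let $e_1,\dots,e_r$ be the coordinate vectors.

**Lemma A.1.** *Let $f,g,m$ be as in Theorem 2. After rotating $f$ and $g$, the coordinates can be divided into visible ones, with integer weights $1\le d_j<m/2$, and hidden ones, with weight $d_j=m/2$. With $d(\nu)=\sum_{j:\nu_j>0}\nu_jd_j$, the following hold.*

*(i) If $\hat f(\nu+e_j)\ne0$ or $\hat g(\nu+e_j)\ne0$, then $d(\nu)\ge d_j-1$.*

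*(ii) If $\hat f(\nu)\ne\hat g(\nu)$, then $d(\nu)\ge m-1$. If also $m=\infty$, then $\nu$ contains at least two hidden coordinates, counted with multiplicity.*

**Proof of Lemma A.1.** For a rooted tree $\sigma$ whose root has subtrees $\sigma_1,\dots,\sigma_k$, define
$$
v_\sigma=A_{k+1}[v_{\sigma_1},\dots,v_{\sigma_k},\,\cdot\,].
$$
Then $v_\sigma^{\rm T}v_{\sigma'}$ is the value of the tree obtained by joining the two roots. Hence the vectors $v_\sigma$ with $|\sigma|<m/2$ have the same Gram matrix for $f$ and for $g$. Rotate $g$ so that they coincide.

For $k<m/2$, let $V_k$ be the span of the $v_\sigma$ with $|\sigma|\le k$. Rotate both shapes so that each of these nested spaces is spanned by coordinate vectors. Call $j$ visible if $e_j$ belongs to some $V_k$, and let $d_j$ be the least such $k$.

Suppose that $\nu$ contains only visible coordinates. Expand each $e_j$ occurring in it in the vectors $v_\sigma$ with $|\sigma|\le d_j$. Multilinearity gives two facts, with the same coefficients for $f$ and $g$:

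- $\hat f(\nu)$ is a linear combination of values of trees with at most $d(\nu)+1$ vertices;
- the vector $(\hat f(\nu+e_j))_{j\le r}$ is a linear combination of the $v_\sigma$ with $|\sigma|\le d(\nu)+1$.

If $d(\nu)<d_j-1$, then $\nu$ contains only visible coordinates. The vector in the second fact lies in $V_{d(\nu)+1}$, which is orthogonal to $e_j$. This proves (i).

For (ii), the first fact covers every $\nu$ without hidden coordinates. If $\nu$ contains a hidden coordinate $j$, then (i) gives $d(\nu-e_j)\ge m/2-1$, so $d(\nu)\ge m-1$. When $m=\infty$, it shows that $\nu-e_j$ contains another hidden coordinate. $\square$

The next three lemmas bound the Fisher information along the segment from $f$ to $g$. They use posterior replicas and the removal of single observations, as in the cavity method (Talagrand, 2011; Barbier et al., 2019). They also use integration by parts against the prior, as in the van Trees inequality (Gill and Levit, 1995).

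**Setting for Lemmas A.2–A.4.** Rotating a shape does not change $\bar P_f$, so we use the coordinates of Lemma A.1. By rescaling, assume that $|f|,|g|\le1/4$ and $\kappa\le1$. Define
$$
\mathcal A_0=\{\nu:\hat f(\nu)\ne\hat g(\nu)\},\qquad
\mathcal A_j=\{\nu:\hat f(\nu+e_j)\ne0\text{ or }\hat g(\nu+e_j)\ne0\},\quad 1\le j\le r.
$$

Replace $f$ and $g$ by the smooth functions $P_tf$ and $P_tg$. This multiplies each coefficient by $e^{-t|\nu|}$, so the sets $\mathcal A_j$ are unchanged. Our constants will not depend on $t$, and $\bar P_{P_tf}\to\bar P_f$ in total variation as $t\to0$. It therefore suffices to treat the smoothed shapes.

Fix $s\in[0,1]$, and put $h=g-f$ and $\psi=f+sh$. Our constants will not depend on $s$ either. For $n'\le n$, let $\mathbb E_{n'}$ refer to the following experiment: draw $n'$ observations from $\bar P_\psi$, and then draw $U_0,U_1,\dots$ independently from the posterior law of $U$. These replicas are exchangeable. The pair $(U_0,\text{data})$ has the law of the true matrix and the data.

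Write $u_{lj}$ for column $j$ of $U_l$. For even $p$ and a finite set $\mathcal B\subset\mathbb N^r$, put
$$
R_{j,p}=\max_{n'\le n}\max_{j'\le r}\big\{\mathbb E_{n'}(u_{0j}^{\rm T}u_{1j'})^p\big\}^{1/p},\qquad
\Delta_p(\mathcal B)=\frac1q+\sum_{\nu\in\mathcal B}\ \prod_{j:\nu_j>0}R_{j,p|\nu|}^{\nu_j}.
$$
We say that $\mathcal B$ *covers* $\mathcal A$ if every element of $\mathcal A$ is coordinatewise at least some element of $\mathcal B$. Throughout, $q$ is large and $\lambda\le\delta_0q$, where $\delta_0=\delta_0(r)>0$ is fixed in the next proof. Constants may depend on $p$ and $\mathcal B$.

**Lemma A.2.** *Let $Z$ be a new Gaussian vector, and let $\Psi$ be a bounded function of $U_1^{\rm T}Z,\dots,U_L^{\rm T}Z$, where $L\ge1$. Let $w$ be a function of the replicas with $U_0^{\rm T}w=0$ and $\|w\|\le1$. Put*
$$
D_0=\mathbb E_Z[h(U_0^{\rm T}Z)\Psi],\qquad D_j=\mathbb E_Z[\partial_j\psi(U_0^{\rm T}Z)\,(w^{\rm T}Z)\,\Psi],\quad 1\le j\le r.
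$$
*If $0\le j\le r$ and $\mathcal B$ covers $\mathcal A_j$, then $\|D_j\|_p\le CL^C\|\Psi\|_\infty\Delta_p(\mathcal B)$ under every $\mathbb E_{n'}$.*

**Proof of Lemma A.2.** Take $\|\Psi\|_\infty=1$. Since $w^{\rm T}Z$ is independent of $U_0^{\rm T}Z$, Assumption (A2) gives $|D_j|\le C$. This proves the lemma for $L>\sqrt q$, because then $L^2\Delta_p\ge1$. Assume that $L\le\sqrt q$.

Let $\Pi_l$ be the projection onto the span of the columns of $U_0,\dots,U_L$ other than those of $U_l$. Consider the event
$$
\mathcal E=\big\{\|\Pi_lU_l\|_{\rm op}\le 1/(2\sqrt r)\ \text{ for all }0\le l\le L\big\}.
$$

To bound its probability, introduce a reference law $Q$. Under $Q$, the matrix $U_0$ is uniform and independent of the data, the $Y_i$ are fair signs independent of the $Z_i$, and $U_1,\dots,U_L$ are drawn by the same posterior formula. The actual law has density
$$
\Lambda=\prod_{i\le n'}\{1+\kappa Y_i\psi(U_0^{\rm T}Z_i)\}
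$$
with respect to $Q$, and $\mathbb E_Q\Lambda^2\le(1+\kappa^2)^n\le e^\lambda$.

Under $Q$, the projection $\Pi_0$ is independent of $U_0$ and has rank at most $r\sqrt q$. By concentration on the sphere, the condition for $l=0$ fails with $Q$-probability at most $e^{-4\delta_0q}$, for some $\delta_0(r)>0$. The Cauchy–Schwarz inequality and exchangeability give $\mathbb P(\mathcal E^c)\le(L+1)e^{-\delta_0q}$. Hence $\mathcal E^c$ contributes at most $C/q$ to $\|D_j\|_p$.

Now work on $\mathcal E$, and put $\rho_k=\|\Pi_0u_{0k}\|$ for $k\le r$. If $x=\sum_{l\ge1}U_lx_l$, then
$$
\|x\|\ge\|(I-\Pi_l)U_lx_l\|\ge\|x_l\|/2
$$
for every $l$. Maximizing $u_{0k}^{\rm T}x$ over such unit vectors gives
$$
\rho_k\le2\sum_{l=1}^L\|U_l^{\rm T}u_{0k}\|,\qquad\text{so}\qquad \|\rho_k\mathbf 1_{\mathcal E}\|_p\le2rLR_{k,p}. \tag{A.1}
$$

Since $\Psi$ is a function of $\Pi_0Z$, we may replace the other factors in $D_j$ by their conditional expectation given $\Pi_0Z$. The generating function of the Hermite tensors shows that
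$$
\mathbb E\big\{\mathbf H_k(Z)[w_1,\dots,w_k]\mid\Pi_0Z\big\}=\mathbf H_k(Z)[\Pi_0w_1,\dots,\Pi_0w_k].
$$
The right side has $L^2$ norm at most $\sqrt{k!}\prod_i\|\Pi_0w_i\|$.

Let $u_0^\nu$ list the columns of $U_0$ with multiplicities $\nu$. Because $w$ is orthogonal to these columns,
$$
\partial_j\psi(U_0^{\rm T}Z)\,w^{\rm T}Z=\sum_{\nu\in\mathcal A_j}\frac{\hat\psi(\nu+e_j)}{\nu!}\,\mathbf H_{|\nu|+1}(Z)[u_0^\nu,w].
$$
Likewise, $h(U_0^{\rm T}Z)=\sum_{\nu\in\mathcal A_0}\hat h(\nu)\mathbf H_{|\nu|}(Z)[u_0^\nu]/\nu!$. The coefficient bound and $|\nu|!/\nu!\le r^{|\nu|}$ give, in both cases,
$$
|D_j|\le\sum_{\nu\in\mathcal A_j}(|\nu|+1)\prod_k(\sqrt r\rho_k)^{\nu_k}\le C\sum_{\nu\in\mathcal B}\prod_k\rho_k^{\nu_k}.
$$
The last step uses $\sqrt r\rho_k\le1/2$. Hölder's inequality and (A.1) finish the proof. $\square$

**Lemma A.3.** *If $1\le j\le r$ and $\mathcal B$ covers $\mathcal A_j$, then*
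$$
R_{j,p}\le C\{q^{-1/2}+(\lambda/q)\Delta_p(\mathcal B)\}.
$$

**Proof of Lemma A.3.** Fix the data, $U_1$, and all columns of $U_0$ except $u_{0j}$. The remaining column lies on a sphere of dimension $q-r$ and has density proportional to $\Lambda$.

The function $x=u_{0j}^{\rm T}u_{1j'}$ has spherical gradient $w=(I-U_0U_0^{\rm T})u_{1j'}$ and spherical Laplacian $-(q-r)x$. Integration by parts against $x^{p-1}\Lambda$ gives
$$
(q-r)\mathbb E_{n'}x^p=(p-1)\mathbb E_{n'}x^{p-2}\|w\|^2+\sum_{i\le n'}\mathbb E_{n'}\left[x^{p-1}\frac{\kappa Y_i\,\partial_j\psi(U_0^{\rm T}Z_i)\,w^{\rm T}Z_i}{1+\kappa Y_i\psi(U_0^{\rm T}Z_i)}\right]. \tag{A.2}
$$

Remove observation $i$ and call it $(Y,Z)$. Write $\psi_l=\psi(U_l^{\rm T}Z)$, and let a bar denote the posterior average given the other observations. By Bayes' formula, $\mathbb E_{n'}$ is obtained from $\mathbb E_{n'-1}$ by drawing a fair sign $Y$ and a Gaussian $Z$, and inserting the factor
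$$
\frac{(1+\kappa Y\psi_0)(1+\kappa Y\psi_1)}{1+\kappa Y\bar\psi}. \tag{A.3}
$$
After averaging over $Y$, each summand in (A.2) equals
$$
\kappa^2\,\mathbb E_{n'-1}\left[x^{p-1}\,\mathbb E_Z\left\{\partial_j\psi(U_0^{\rm T}Z)\,w^{\rm T}Z\,\frac{\psi_1-\bar\psi}{1-\kappa^2\bar\psi^2}\right\}\right].
$$

Expand the fraction as $\sum_{k\ge0}\kappa^{2k}(\psi_1-\bar\psi)\bar\psi^{2k}$, and represent each factor $\bar\psi$ by a new replica. Lemma A.2 applies to term $k$, with $L\le2k+2$ and $\|\Psi\|_\infty\le4^{-2k}$. By Hölder's inequality, each summand in (A.2) is at most $C\kappa^2R_{j,p}^{p-1}\Delta_p(\mathcal B)$. Maximizing over $n'$ and $j'$ yields
$$
(q-r)R_{j,p}^p\le(p-1)R_{j,p}^{p-2}+C\lambda R_{j,p}^{p-1}\Delta_p(\mathcal B),
$$
which implies the claim. $\square$

**Lemma A.4.** *Let $\mathcal I(s)$ be the Fisher information about $s$ in $\bar P_{f+sh}$. If $\mathcal B$ covers $\mathcal A_0$ and $\Delta=\Delta_2(\mathcal B)$, then $\mathcal I(s)\le C(\lambda\Delta+\lambda^2\Delta^2)$.*

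**Proof of Lemma A.4.** The score of the mixture is the posterior mean of $\sum_iS_i(U)$, where
$$
S_i(U)=\frac{\kappa Y_ih(U^{\rm T}Z_i)}{1+\kappa Y_i\psi(U^{\rm T}Z_i)}.
$$
Therefore
$$
\mathcal I(s)=n\,\mathbb E_n[S_1(U_0)S_1(U_1)]+n(n-1)\,\mathbb E_n[S_1(U_0)S_2(U_1)].
$$

Write $h_l=h(U_l^{\rm T}Z)$. By (A.3) and Lemma A.2, the first expectation is
$$
\kappa^2\,\mathbb E_{n-1}\mathbb E_{Y,Z}\frac{\bar h^2}{1+\kappa Y\bar\psi}\le\frac43\kappa^2\,\mathbb E_{n-1}\mathbb E_Z[h_0h_1]\le C\kappa^2\Delta.
$$

For the second expectation, remove two observations $(Y,Z)$ and $(Y',Z')$. Let a prime denote evaluation at $Z'$, and put
$$
\chi_l=\kappa Y\psi_l+\kappa Y'\psi_l'+\kappa^2YY'\psi_l\psi_l'.
$$
Then $|\chi_l|\le9/16$. By Bayes' formula, the expectation equals
$$
\kappa^2\,\mathbb E_{n-2}\mathbb E_{Y,Y',Z,Z'}\left[YY'h_0h_1'\,\frac{(1+\kappa Y\psi_1)(1+\kappa Y'\psi_0')}{1+\bar\chi}\right].
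$$

Expand $(1+\bar\chi)^{-1}=\sum_k(-\bar\chi)^k$, replace $\bar\chi^k$ by $\chi_2\cdots\chi_{k+1}$, and multiply out. After integration over $Z$ and $Z'$, each term has the form
$$
\pm\kappa^{2+|J|+|J'|}\,Y^{1+|J|}\,Y'^{\,1+|J'|}\ \mathbb E_Z\Big[h_0\prod_{l\in J}\psi_l\Big]\ \mathbb E_{Z'}\Big[h_1'\prod_{l\in J'}\psi_l'\Big],
$$
where $J,J'\subset\{0,\dots,k+1\}$, $0\notin J$ and $1\notin J'$.

The average over the signs vanishes unless $|J|$ and $|J'|$ are both odd. Every surviving term thus carries a factor of at most $\kappa^4$. Lemma A.2 applies to the first Gaussian expectation, and by exchangeability it applies to the second. By the Cauchy–Schwarz inequality, the term contributes at most
$$
C\kappa^4(k+1)^C4^{-|J|-|J'|}\Delta^2.
$$
For fixed $k$, the weights $4^{-|J|-|J'|}$ sum to at most $(5/4)^2(9/16)^k$. Summing over $k$ bounds the second expectation by $C\kappa^4\Delta^2$. $\square$

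**Lemma A.5.** *Let $f$ have the form (1), with $T'>T$ distinct planes and nonzero jumps. Against the null hypothesis of at most $T$ planes, the minimax risk tends to zero when $\lambda\gg q$.*

**Proof of Lemma A.5.** We first show that the $L^1$ distance from $f$ to the null class is bounded below. It suffices to work in dimension $T+T'$. Suppose that null functions $g_k$ converge to $f$. Along a subsequence, each of their planes converges or escapes to infinity, so some plane of $f$ is not a limit. Choose a small ball centered on that plane which avoids the other planes of $f$ and, eventually, all planes of $g_k$. On this ball $g_k$ is constant and $f$ has a jump, which contradicts convergence.

Let $\mathcal H$ be the class of intersections of $T+T'$ open or closed halfspaces. Its VC dimension is $O(q)$. The VC maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) gives
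$$
\mathbb E\sup_{H\in\mathcal H}\Big|n^{-1}\sum_iY_i\mathbf 1_H(Z_i)-\mathbb E[\mu\mathbf 1_H]\Big|\le C\sqrt{q/n}.
$$

Reject when no null function $\mu$ brings this supremum to at most $C\epsilon^{-1}\sqrt{q/n}$. This test has level $\epsilon$. Under $H_1$, the difference between an accepted $\mu$ and the true regression function is constant on each of at most $2^{T+T'}$ cells in $\mathcal H$. Its $L^1$ norm is therefore $O_P(\sqrt{q/n})=o_P(\kappa)$. By the first paragraph, acceptance has probability tending to zero. Since $\epsilon$ is arbitrary, the lemma follows. $\square$

**Proof of Theorem 1.** Write each block average as $A_{\deg i}+E_i$. The tensors $E_i$ are independent and centered, with covariance operators at most $(\deg i)!/N$ times the identity.

Expand $\hat I_\tau$ according to the set $S$ of vertices at which $E_i$ is chosen. The empty set gives $I_\tau(\mu)$, and the other terms are centered and uncorrelated. The term for $S$ is $\langle\bigotimes_{i\in S}E_i,B_S\rangle$ for a deterministic tensor $B_S$. This tensor consists of an identity matrix for each edge within $S$, together with the contracted tensors outside $S$.

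There are at most $|S|-1$ edges within $S$. Contracting two distinct tensors gives a norm at most the product of their norms. Hence
$$
\|B_S\|^2\le q^{|S|-1}\prod_{i\notin S}\|A_{\deg i}\|^2,
$$
which proves the variance bound.

If $\lambda\gg q^{1-1/m}$, then $q^{k-1}/\lambda^k\to0$ for $1\le k\le m$. Thus, uniformly in $g$,
$$
\frac{\sigma_\tau^2(\kappa g)}{\kappa^{2|\tau|}}\le o(1)\sum_{S\ne\emptyset}\prod_{i\notin S}\|A_{\deg i}(g)\|^2. \tag{A.4}
$$
This proves consistency. $\square$

**Proof of Theorem 2.** We have $d_{\rm TV}(\bar P_f,\bar P_g)\le\frac12\int_0^1\mathcal I(s)^{1/2}ds$. Since total variation is at most one, Lemma A.4 gives
$$
d_{\rm TV}(\bar P_f,\bar P_g)^2\le C\lambda\Delta_2(\mathcal B_0)
$$
for any $\mathcal B_0$ covering $\mathcal A_0$. It remains to bound $\Delta_2(\mathcal B_0)$.

*Finite $m$.* Put $\eta=q^{-1/m}$. We may assume that $\lambda/q\le\eta$, since the theorem is otherwise trivial. Let $\mathcal B_j$ be the set of minimal elements of $\mathcal A_j$, which is finite by Dickson's lemma. We prove by induction on $k$ that
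$$
R_{j,p}\le C_{k,p}\,\eta^{\min(k,d_j)}\qquad\text{for all }j\text{ and all even }p.
$$
The case $k=0$ is trivial. For $\nu\in\mathcal B_j$, Lemma A.1(i) gives
$$
\sum_{j'}\nu_{j'}\min(k,d_{j'})\ge\min\{k,d(\nu)\}\ge\min(k,d_j-1).
$$
The induction hypothesis therefore gives $\Delta_p(\mathcal B_j)\le C\eta^{\min(k,d_j-1)}$. Since $q^{-1/2}=\eta^{m/2}\le\eta^{d_j}$, Lemma A.3 yields the claim for $k+1$.

At $k=m$ we obtain $R_{j,p}\le C\eta^{d_j}$. Lemma A.1(ii) then gives $\Delta_2(\mathcal B_0)\le C\eta^{m-1}=Cq^{-(1-1/m)}$.

*Infinite $m$.* We may assume that $\lambda/q$ is below a small constant. Let $R$ be the sum of $R_{j,4}$ over hidden $j$. For each such $j$, Lemma A.1(i) shows that the hidden coordinate vectors cover $\mathcal A_j$. Lemma A.3 gives
$$
R\le Cq^{-1/2}+C(\lambda/q)R,
$$
so $R\le Cq^{-1/2}$. By Lemma A.1(ii), the sums of two hidden coordinate vectors cover $\mathcal A_0$. For this cover, $\Delta_2(\mathcal B_0)\le q^{-1}+R^2\le C/q$. $\square$

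**Proof of Corollary 1.** The minimax risk is at least $1-d_{\rm TV}(\bar P_f,\bar P_g)$, so Theorem 2 gives the lower bound. For finite $m$, Theorem 1 gives the upper bound.

Let $m=\infty$. Approximation by Lipschitz functions shows that $U\mapsto f(U^{\rm T}\cdot)$ is uniformly continuous into $L^2$, with a modulus independent of $q$. The same holds for $g$. Both families therefore have $L^2$ nets of any fixed accuracy with $e^{O(q)}$ elements.

For $F$ in these nets, the statistic $2(\kappa n)^{-1}\sum_iY_iF(Z_i)-\|F\|_2^2$ has mean $\|\mu/\kappa\|_2^2-\|F-\mu/\kappa\|_2^2$. By Hoeffding's inequality, its error is uniformly $O_P(\sqrt{q/\lambda})$. For sufficiently fine nets and $\lambda\gg q$, the maximizer belongs to the correct family with probability tending to one. $\square$

**Proof of Theorem 3.** The level follows from Theorem 1, Chebyshev's inequality and a union bound.

Suppose that the power does not tend to one. By Theorem 1, there is then a sequence of samples for which $\hat I_\tau/\kappa^{|\tau|}\to I_\tau(f)$ and some $\kappa g\in\mathcal G$ satisfies (5). Let $a_k$ be the coefficients of $g$.

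For a single edge, (4) and (A.4) give
$$
a_1^2=\|A_1(f)\|^2+o(1)(1+a_1).
$$
Hence $a_1\to\|A_1(f)\|>0$. For the star $\tau$ with $k$ leaves, where $2\le k<m$, they give
$$
a_ka_1^k=I_\tau(f)+o(1)(1+|a_k|).
$$
Hence each $a_k$ converges. The right side of (A.4) now tends to zero for every tree with at most $m$ vertices. The limit of $(a_1,\dots,a_{m-1})$ therefore contradicts condition 3. $\square$

**Proof of Theorem 4.** In each example we give a null shape $g$ that agrees with $f$ on all trees with fewer than $m$ vertices, and we verify condition 3 of Theorem 3. The intercept of $g$ is always chosen to match the mean of $f$.

By (4), it suffices for the lower bound to match $a_1,\dots,a_{m-2}$. Since $a_1(f)>0$, the stars with at most $m$ vertices determine $a_1,\dots,a_{m-1}$. For the upper bound it thus suffices to separate that coefficient vector from the closure of the null class.

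*Example 1, with $m=3$.* By (3), $a_1=\beta_1\phi(c_1)$ and $a_2=c_1a_1$. A null shape can match $a_1$ through the choice of its jump. The ratio $a_2/a_1$ separates the hypotheses.

*Example 2, with $m=4$.* Take $g(x)=\alpha+\beta\Phi(\gamma x-c)$. Put $\varrho=\gamma/\sqrt{1+\gamma^2}$ and $c'=c/\sqrt{1+\gamma^2}$. Then $\mathbb Eg(x+G)=\alpha+\beta\Phi(\varrho x-c')$, so
$$
a_k=\beta\varrho^k\phi(c')\mathrm{He}_{k-1}(c').
$$
With $\gamma=M$, we can choose $c'$ and $\beta$ to match $a_1$ and $a_2$. On the other hand, $(a_2/a_1)^2-a_3/a_1=\varrho^2\le M^2/(1+M^2)$ under the null hypothesis, while this quantity equals one for a jump.

*Example 3, with $m=2T+2$.* Integration by parts gives $a_k=\int\mathrm{He}_{k-1}\,d\pi$, where $d\pi=\phi\,df$. Thus $a_1,\dots,a_k$ are related by an invertible linear map to the moments $M_0,\dots,M_{k-1}$ of $\pi$.

The measure $\pi$ is positive, has all moments, and has more than $T$ support points. Gaussian quadrature (Szegő, 1975, Section 3.4) gives a positive measure $\sum_{t\le T}b_t\delta_{c_t}$ with the same moments through order $2T-1$. The shape with thresholds $c_t$ and jumps $b_t/\phi(c_t)$ matches $a_1,\dots,a_{2T}$. For $T=0$, take a constant shape.

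Finally, $\det(M_{i+j})_{0\le i,j\le T}$ is a polynomial in $a_1,\dots,a_{2T+1}$. It is positive for $\pi$, and it vanishes for every signed measure with at most $T$ atoms. $\square$

**Proof of Theorem 5.** (a) If $v=0$, every tree with at least two vertices has value zero, because it has a leaf. Hence $f$ agrees with a constant on all trees. Theorem 2 and Lemma A.5 give threshold $q$.

Let $v\ne0$, and put $e=v/\|v\|$. Up to orientation, exactly one single-plane shape $g$ agrees with $f$ on the trees with at most three vertices. Its coefficients are
$$
a_k=\|v\|\,\mathrm{He}_{k-1}(c),\qquad c=A_2[e,e]/\|v\|.
$$
A limit of single-plane coefficient vectors with $a_1>0$ is again such a vector, because $c=a_2/a_1$. By Theorems 2 and 3, the threshold is $q^{1-1/m}$, where $m$ is the size of the first tree separating $f$ from this $g$.

If the planes are parallel, orient both along $e$. Then
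$$
A_3[e,e,e]-a_3=\frac{b_1b_2(c_1-c_2)^2}{b_1+b_2}\ne0,
$$
so $m=4$. Condition (6) fails here, since its first equation would force $v=0$.

Otherwise write $\theta_t=x_te+y_te'$, where $e'$ is a unit vector orthogonal to $e$. We have
$$
b_1x_1+b_2x_2=\|v\|,\qquad \omega:=b_1y_1=-b_2y_2\ne0.
$$
The path with four vertices has the same value for $f$ and $g$ exactly when
$$
A_2[e,e']=\omega(c_1x_1-c_2x_2)=0. \tag{A.5}
$$
In that case $c_1x_1=c_2x_2=c$. The star with four vertices then agrees exactly when
$$
A_3[e,e,e]-a_3=\sum_tb_tx_ty_t^2=\omega(x_1y_1-x_2y_2)=0. \tag{A.6}
$$

Equation (A.6) says that $x_1/b_1=-x_2/b_2$. Substituting $x_t=\theta_t^{\rm T}v/\|v\|$ turns this into the first equation of (6). Given that equation, (A.5) is the second. Thus $m=4$ unless (6) holds.

Suppose that (6) holds. The three trees with five vertices have values $v^{\rm T}A_2^3v$, $A_3[A_2v,v,v]$ and $A_4[v,v,v,v]$. The first two agree with those of $g$, since $A_2e=a_2e$ and $A_3[e,e,e]=a_3$. The third agrees because
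$$
A_4[e,e,e,e]-a_4=3c\sum_tb_tx_ty_t^2=0.
$$

Now consider the six-vertex tree with value $\|A_3[v,v,\cdot\,]\|^2$. Its value for $f$ exceeds its value for $g$ by $\|v\|^4A_3[e,e,e']^2$, and
$$
A_3[e,e,e']=\omega(x_2^2-x_1^2).
$$
This is nonzero, since otherwise (A.6) would give $\theta_1\theta_1^{\rm T}=\theta_2\theta_2^{\rm T}$. Hence $m=6$.

(b) The shape $f$ is invariant under permutations of its coordinates. Every vector $v_\sigma$ from Lemma A.1 is therefore a multiple of $e=r^{-1/2}(1,\dots,1)^{\rm T}$. Consequently, $I_\tau(f)=\prod_iA_{\deg i}[e,\dots,e]$.

Choose a unit vector $e'$ orthogonal to $e$. Let $g$ have two planes, each with threshold $c$ and jump $r/2$, and with normals
$$
r^{-1/2}e\pm(1-1/r)^{1/2}e'.
$$
By reflection symmetry, its vectors $v_\sigma$ are also multiples of $e$. The two shapes have equal means, and (3) gives both of them
$$
A_k[e,\dots,e]=r^{1-k/2}\phi(c)\mathrm{He}_{k-1}(c),\qquad k\ge1.
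$$
They therefore agree on all trees. Theorem 2 and Lemma A.5 give threshold $q$. $\square$

## References

Balcan, M.-F., Blais, E., Blum, A., and Yang, L. (2012). Active property testing. *Proceedings of FOCS*.

Barbier, J., Krzakala, F., Macris, N., Miolane, L., and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proceedings of the National Academy of Sciences*, 116.

Butcher, J. C. (1963). Coefficients for the study of Runge–Kutta integration processes. *Journal of the Australian Mathematical Society*, 3.

Chen, X., Ferreira Pinto Jr., R., Harms, N., Patel, S., and Servedio, R. A. (2026a). Distribution-free halfspace testing with samples. arXiv:2608.11346.

Chen, X., Ferreira Pinto Jr., R., Harms, N., and Servedio, R. A. (2026b). Distribution-robust halfspace testing. arXiv:2611.27062.

Fan, A., Song, R., and Lu, W. (2017). Change-plane analysis for subgroup detection and sample size calculation. *Journal of the American Statistical Association*, 112.

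Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1.

Harms, N. (2019). Testing halfspaces over rotation-invariant distributions. *Proceedings of SODA*.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics*, 45.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*.

Kunisky, D., Moore, C., and Wein, A. S. (2024). Tensor cumulants for statistical inference on invariant distributions. *Proceedings of FOCS*.

Lee, S., Seo, M. H., and Shin, Y. (2011). Testing for threshold effects in regression models. *Journal of the American Statistical Association*, 106.

Li, J., Li, Y., Jin, B., and Kosorok, M. R. (2021). Multithreshold change plane model: estimation theory and applications in subgroup identification. *Statistics in Medicine*, 40.

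Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Annals of Statistics*, 17.

Liu, X., Huang, J., Zhou, Y., Zhang, F., and Ren, P. (2024). Efficient subgroup testing in change-plane models. arXiv:2408.00602.

Montanari, A. and Wein, A. S. (2025). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. *Probability Theory and Related Fields*, 191.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses, Volume I*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48.
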